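# A Critical Angle for Regularization by Model-Independent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrolled networks such as MODL and INDIE alternate a trained block with applications of a linear forward operator. We determine when this block can be chosen without knowing the operator. To every signal class $M$ in a real Hilbert space we attach an angle $\theta^*(M)\in[0,45^\circ]$. We then consider the operators of norm at most one that retain at least the fraction $\sin\theta$ of each distance in $M$.

If $\theta>\theta^*(M)$, a single Lipschitz map, used as the block, makes both architectures converge linearly for all these operators, up to an error proportional to the noise. We prove that this map exists but do not bound its size as a network. Signals made of $n$ pieces from $M$ and padded with zeros have the same critical angle. If $\theta<\theta^*(M)$, no model-independent scheme recovers them stably at a depth independent of $n$, even with memory, layer-dependent blocks, randomization and exact inversions. For every $\theta<45^\circ$, some classes require a depth proportional to the dimension.

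The range of the operator need not be closed. MODL and INDIE are convergent regularization methods on a compact class whenever the angle between its secants and the null space exceeds the critical one.

## 1 Introduction

Many imaging tasks lead to the linear estimation problem

$$\text{recover } x\in M \text{ from data } y=Ax+\xi,\qquad \|\xi\|\le\delta. \tag{1.1}$$

Here $A\colon X\to Y$ is a bounded linear operator between real Hilbert spaces, and $M\subseteq X$ is the class of desired reconstructions. We assume no convexity, smoothness or low dimension of $M$.

### 1.1 Stability on a signal class

Even if $A$ has a large null space, its restriction to $M$ may be stably invertible. For $0<\theta\le90^\circ$, let $\mathcal A_\theta(M)$ be the set of operators with

$$\|A\|\le1\qquad\text{and}\qquad \|Ax-Ax'\|\ge\sin\theta\,\|x-x'\|\quad\text{for all }x,x'\in M. \tag{1.2}$$

For an orthogonal projection $A$, this says that $\ker(A)$ makes an angle of at least $\theta$ with every *secant* $x-x'$.

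If the network may depend on $A$, every positive angle suffices. By Kirszbraun's theorem [9], the inverse of $A|_M$ extends to $Y$ with Lipschitz constant $1/\sin\theta$, and the extension solves (1.1) with error at most $\delta/\sin\theta$. Null-space networks [13] are model-dependent constructions of this kind.

### 1.2 Model-independent reconstruction

Haltmeier and Nguyen [8] distinguish model-dependent from model-independent training, and they suggest that the former is essential. They also discuss the MODL iteration of [1] and propose its inversion-free variant INDIE. For $\|A\|\le1$, a parameter $\alpha>0$ and a block $N\colon X\to X$, these iterations are

$$\text{MODL:}\qquad x_{k+1}=(A^*A+\alpha\,\mathrm{Id})^{-1}\bigl(A^*y+\alpha N(x_k)\bigr), \tag{1.3}$$

$$\text{INDIE:}\qquad x_{k+1}=\frac1{1+\alpha}\bigl(x_k+A^*(y-Ax_k)+\alpha N(x_k)\bigr). \tag{1.4}$$

The analysis of both architectures is left open in [8], as is the role of blocks that change from layer to layer. We ask which problems can be solved when the trained components know $M$ but meet $A$ only by applying it. The answer is governed by one number, the critical angle $\theta^*(M)$ of Definition 2.2.

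- **(R1) Above the critical angle.** If $\theta>\theta^*(M)$, one Lipschitz block and one $\alpha$ make (1.3) and (1.4) converge linearly, up to an error $O(\delta)$, for all $A\in\mathcal A_\theta(M)$. All constants depend only on the two angles (Theorem 3.5).
- **(R2) Ill-posed operators.** If only the null space satisfies the angle condition, both iterations are regularization methods on compact classes. Source conditions give Hölder rates (Theorem 3.6).
- **(R3) Below the critical angle.** The zero-padded powers $M^n\times\{0\}$ have the same critical angle as $M$. If $\theta<\theta^*(M)$, their stable recovery needs depth at least of order $n$ for deterministic schemes, and at least of order $\log n$ for randomized ones (Theorem 4.3).
- **(R4) The worst classes.** For every $\theta<45^\circ$ and arbitrarily large $D$, there are classes in $\mathbb R^D$ on which even randomized schemes need depth of order $D$ (Theorem 4.4).

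Some passage to high dimension is necessary in (R3), because $\dim X$ applications reveal the whole operator.

The fixed points of (1.3) and (1.4) solve an equilibrium equation studied in [12], where norm convergence is proved for contractive $N$. Related plug-and-play methods are analyzed in [7]. In those works the block is given and determines the limit, whereas here the class is given.

For a given class, projected gradient descent with the nearest-point map is known to converge when the ratio of the restricted isometry bounds is below $2$; see [14] and also [2]. In (1.2) this means $\theta>45^\circ$. Closest to our question are the searches for the best thresholding rule [10], the best generalized projection [16] and the best convex regularizer [17] for a signal model. Each of these optimizes within one family of methods. Optimality among general first-order methods is known for Gaussian matrices and product priors [3]. Our threshold holds for every class and for all schemes that access the operator by applying it.

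### 1.3 Outline

Section 2 introduces model-independent schemes and the critical angle. In Section 3 we construct the block and analyze MODL and INDIE. Section 4 contains the lower bounds, and Section 5 discusses what remains open.

## 2 Preliminaries

Throughout, $M$ has at least two elements. For a random vector we write $\operatorname{Var}(x)=\mathbb E\|x-\mathbb Ex\|^2$. The vectors that make an angle of at least $\theta$ with all secants form the cone

$$\mathcal C_\theta(M)=\{h\in X : |\langle h,e\rangle|\le\cos\theta\,\|h\|\|e\|\ \text{ for all } e\in M-M\}.$$

If $Q$ is the orthogonal projection onto a closed subspace $K$, then

$$K\subseteq\mathcal C_\theta(M)\iff \|Qe\|\le\cos\theta\,\|e\|\ \text{ for all secants }e\iff \mathrm{Id}-Q\in\mathcal A_\theta(M). \tag{2.1}$$

By Kirszbraun's theorem, (2.1) holds exactly when $M\subseteq\{u+Q\Phi(u):u\in K^\perp\}$ for some $\Phi$ with Lipschitz constant $\cot\theta$. For $K=\ker(A)$, the angle therefore measures the Lipschitz constant of the best null-space network for $M$.

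### 2.1 Model-independent schemes

**Definition 2.1 (Scheme of depth $L$).** A *model-independent scheme of depth $L$* receives $y$ and an independent random seed, makes $L$ calls, and returns some $\hat x\in X$. In each call it chooses a vector and one of the operators $A$, $A^*$, $g(A^*A)$, $g(AA^*)$, with $g$ a bounded Borel function, and it receives the exact image. All choices, and the output, are arbitrary measurable functions of what has been received so far. The scheme is *deterministic* if it ignores the seed.

The scheme may be designed with full knowledge of $M$, $\theta$, $\delta$ and of any distribution from which operators and signals are drawn. Computation between calls is unrestricted. A MODL block costs one call once $A^*y$ is known, and an INDIE block costs two.

### 2.2 The critical angle

A network trained optimally with the squared loss returns a conditional mean. If its error lies in $\ker(A)$, the next data consistency step changes nothing. Message passing algorithms stall for a similar reason [3]. We therefore measure how far the error of a conditional mean can turn away from the secants.

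**Definition 2.2 (Critical angle).** The angle $\theta^*(M)\in[0,90^\circ]$ is defined by

$$\sin^2\theta^*(M)=\sup_{(x,w)}\ \inf_{t>0}\ \frac{\mathbb E\operatorname{dist}\bigl(h,\,t(M-M)\bigr)^2}{\mathbb E\|h\|^2},\qquad h=x-\mathbb E[x\mid w]. \tag{2.2}$$

The supremum runs over all random pairs $(x,w)$ with finitely many values such that $x\in M$ and $\mathbb E\|h\|^2>0$.

For signals made of $n$ pieces we write

$$M_n=M^n\times\{0\}\subseteq X_n=X^n\times\ell^2 .$$

**Proposition 2.3 (Values of the critical angle).**

(a) We always have $\theta^*(M)\le45^\circ$. If $M$ is convex, then $\theta^*(M)=0$.

(b) $\theta^*(M_n)=\theta^*(M)$ for all $n$.

(c) The set $\Sigma_s\subseteq\ell^2$ of $s$-sparse vectors satisfies $\sin\theta^*(\Sigma_s)\le\sqrt2-1$, with equality in the limit $s\to\infty$.

*Proof.* (a) Let $x'$ be a conditionally independent copy of $x$ given $w$, and let $h'=x'-\mathbb E[x\mid w]$. Then $\mathbb E\|h-\frac12(x-x')\|^2=\frac14\mathbb E\|h+h'\|^2=\frac12\mathbb E\|h\|^2$. If $M$ is convex, $h$ is itself a secant.

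(b) For fixed $t$, both expectations in (2.2) are sums over the $n$ pieces. Given a pair $(\mathbf x,w)$ for $M_n$, choose an independent uniform index $j$. The pair $(\mathbf x_j,(w,j))$ for $M$ has the same quotient. For the converse, take $\mathbf x=(x,\dots,x,0)$.

(c) Put $\nu=(\sqrt2-1)^2$. We have $t(\Sigma_s-\Sigma_s)=\Sigma_{2s}$ for all $t>0$. After conditioning on $w$, it suffices to show

$$\mathbb E\operatorname{dist}(x-c,\Sigma_{2s})^2\le\nu\operatorname{Var}(x),\qquad c=\mathbb Ex.$$

Order the coordinates so that $|c_1|\ge|c_2|\ge\cdots$. Let $I=\operatorname{supp}x$ and $p_i=\mathbb P(i\in I)$. Let $U$ be the complement of $I$ with its first $s$ elements removed. The squared distance is at most $\sum_{i\in U}c_i^2$. For $c_i\ne0$, the Cauchy–Schwarz inequality gives $\operatorname{Var}(x_i)\ge c_i^2(1/p_i-1)$. By summation by parts, it remains to prove

$$\mathbb E\bigl(j-s-|I\cap\{1,\dots,j\}|\bigr)_+\le\nu\sum_{i\le j}(1/p_i-1)\qquad\text{whenever }c_j\neq0. \tag{2.3}$$

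Let $a=\sum_{i\le j}p_i\in(0,s]$. The sum on the right is at least $j(j-a)/a$. We distinguish three cases.

- If $j\le s$, the left side vanishes.
- If $s<j<2s$, convexity bounds the left side by $(j-s)(s-a)/s\le(j-a)^2/(4s)$. The quotient of this bound by $j(j-a)/a$ is at most $j/(16s)<1/8<\nu$.
- If $j\ge2s$, the left side equals $j-s-a\le j-2a$. With $b=a/j$, it suffices that $b(1-2b)\le\nu(1-b)$. The difference of the two sides is $2(b-1+1/\sqrt2)^2\ge0$.

For the lower bound, let $x$ be the indicator of a uniformly random $s$-subset of $\{1,\dots,j\}$, with $j\ge2s$. The quotient in (2.2) equals $b(1-2b)/(1-b)$ with $b=s/j$. It tends to $\nu$ as $b\to1-1/\sqrt2$. ∎

The constant $\sqrt2-1$, corresponding to about $24.5^\circ$, and the extremal vector were found by Davies and Gribonval [6] for $\ell^1$-minimization. By (b), the same angle applies to sparsity in arbitrarily many separate levels.

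## 3 Regularizing networks above the critical angle

Throughout this section, fix $\theta_1\in(\theta^*(M),90^\circ]$ and put

$$\gamma=\sin\bigl(\theta_1-\theta^*(M)\bigr),\qquad \lambda=\frac{\sqrt2}{\gamma},\qquad q=\Bigl(1+\frac{\gamma^2}2\Bigr)^{-1/2}<1 .$$

### 3.1 Construction of the block

We look for a block that contracts every artifact lying in $\mathcal C_{\theta_1}(M)$ and amplifies other perturbations by a bounded factor.

**Lemma 3.1 (Variance inequality).** Every random pair $(x,h)\in M\times\mathcal C_{\theta_1}(M)$ with finitely many values satisfies

$$\operatorname{Var}(x)\le q^2\bigl(\mathbb E\|h\|^2+\lambda^2\operatorname{Var}(x+h)\bigr).$$

*Proof.* Put $u=x-\mathbb Ex$ and $v=x+h$, and assume $u\not\equiv0$. We measure angles in the Hilbert space $L^2$ of random vectors. Let $\theta^*(M)<\theta_0<\theta_1$. By (2.2), there is a random secant $e\not\equiv 0$ whose angle with $u$ is at most $\theta_0$. By the Cauchy–Schwarz inequality, $|\mathbb E\langle h,e\rangle|\le\cos\theta_1\|h\|_{L^2}\|e\|_{L^2}$. Hence either $h\equiv0$, or the angle between $u$ and $-h$ is at least $\theta_1-\theta_0$. In both cases $\|u+h\|_{L^2}\ge\sin(\theta_1-\theta_0)\|u\|_{L^2}$.

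We have $u+h=(v-\mathbb Ev)+\mathbb Eh$. Letting $\theta_0\downarrow\theta^*(M)$ therefore gives

$$\gamma^2\operatorname{Var}(x)\le\operatorname{Var}(v)+\|\mathbb Eh\|^2 .$$

On the other hand, $u=(v-\mathbb Ev)-(h-\mathbb Eh)$. For $0<\eta<1$, Young's inequality yields

$$(1-\eta)\operatorname{Var}(x)\le\mathbb E\|h\|^2-\|\mathbb Eh\|^2+(1/\eta-1)\operatorname{Var}(v).$$

Add the two inequalities and take $\eta=\gamma^2/2$. ∎

The next lemma adapts the classical proof of Kirszbraun's theorem. The two-point hypothesis is replaced by one on variances, which allows an individual tolerance at each point.

**Lemma 3.2 (Extension with tolerances).** Let $\Lambda>0$, and let $T$ be a nonempty set of triples $(v,x,\rho)\in X\times X\times[0,\infty)$. Assume that

$$\operatorname{Var}(x)\le\Lambda^2\operatorname{Var}(v)+\mathbb E\rho \tag{3.1}$$

for every finitely supported distribution on $T$. Then there is a $\Lambda$-Lipschitz map $N\colon X\to X$ with

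$$\|N(u)-x\|^2\le\Lambda^2\|u-v\|^2+\rho\qquad\text{for all }u\in X,\ (v,x,\rho)\in T. \tag{3.2}$$

*Proof.* By Zorn's lemma we may assume that $T$ is maximal with property (3.1). Fix $u\in X$. For finitely many triples from $T$, consider the convex function

$$\varphi(c)=\max_i\bigl(\|c-x_i\|^2-\Lambda^2\|u-v_i\|^2-\rho_i\bigr).$$

Its minimizer $c$ satisfies $0\in\partial\varphi(c)$, so $c$ is a convex combination of those $x_i$ at which the maximum is attained. Averaging with these weights gives

$$\varphi(c)=\operatorname{Var}(x)-\Lambda^2\mathbb E\|u-v\|^2-\mathbb E\rho\le0 .$$

The closed balls prescribed by (3.2) thus have the finite intersection property. By weak compactness they have a common point, which we call $N(u)$.

Now mix a finitely supported distribution $\mu$ on $T$, with weight $1-p$, and the triple $(u,N(u),0)$, with weight $p$. For this mixture,

$$\operatorname{Var}(x)=(1-p)^2\operatorname{Var}_\mu(x)+p(1-p)\,\mathbb E_\mu\|x-N(u)\|^2,$$

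and the same identity holds for $v$ with $u$ in place of $N(u)$. Apply (3.1) to the first term and (3.2) to the second. Since $(1-p)^2+p(1-p)=1-p$, the mixture satisfies (3.1). By maximality, $(u,N(u),0)\in T$ for every $u$. For these triples, (3.2) is the Lipschitz estimate. ∎

**Theorem 3.3 (Model-independent block).** There is a $\lambda$-Lipschitz map $N\colon X\to\overline{\operatorname{conv}}(M)$, depending only on $M$ and $\theta_1$, such that

$$\|N(x+h+r)-x\|^2\le q^2\bigl(\|h\|^2+\lambda^2\|r\|^2\bigr)\qquad\text{for all }x\in M,\ h\in\mathcal C_{\theta_1}(M),\ r\in X. \tag{3.3}$$

*Proof.* By Lemma 3.1, the triples $(x+h,x,q^2\|h\|^2)$ satisfy (3.1) with $\Lambda=q\lambda$. Compose the map from Lemma 3.2 with the metric projection onto $\overline{\operatorname{conv}}(M)$. This projection is nonexpansive and fixes $M$. ∎

### 3.2 Convergence analysis

From now on, $N$ is the block of Theorem 3.3, $\|A\|\le1$, and $x,y$ are as in (1.1). We treat both architectures together by setting

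$$\beta=1\ \text{ for MODL},\qquad \beta=\frac\alpha{1+\alpha}\ \text{ for INDIE}.$$

We write $G=A^*A$, $H=\alpha(G+\alpha\,\mathrm{Id})^{-1}$ and

$$d_k=x_k-x,\qquad e_k=N(x_k)-x,\qquad f_k=e_k+A^*\xi/\alpha .$$

The spectral theorem gives $\|H^{1/2}A^*\xi/\alpha\|\le\delta/\sqrt\alpha$.

**Lemma 3.4 (One block).** Let $\sigma\ge0$, let $Q$ be the spectral projection of $G$ for $[0,\sigma^2]$, and let $P=\mathrm{Id}-Q$. Assume that $\operatorname{ran}(Q)\subseteq\mathcal C_{\theta_1}(M)$, and define $\|d\|_*^2=\|Qd\|^2+\lambda^2\|Pd\|^2$. Then

$$\|e_k\|\le q\|d_k\|_*,\qquad \|d_{k+1}\|_*^2\le(1-\beta)\|d_k\|_*^2+\beta\|H^{1/2}f_k\|_*^2. \tag{3.4}$$

*Proof.* The first estimate is (3.3) with $h=Qd_k$ and $r=Pd_k$. For MODL we have $d_{k+1}=Hf_k$. The second estimate follows because $H^{1/2}$ is a contraction commuting with $Q$.

For INDIE we have $(1+\alpha)d_{k+1}=(\mathrm{Id}-G)d_k+\alpha f_k$, that is,

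$$d_{k+1}=B_1\bigl(\sqrt{1-\beta}\,d_k\bigr)+B_2\bigl(\sqrt\beta\,H^{1/2}f_k\bigr),\qquad B_1=\frac{\mathrm{Id}-G}{\sqrt{1+\alpha}},\quad B_2=\frac{(G+\alpha\,\mathrm{Id})^{1/2}}{\sqrt{1+\alpha}} .$$

Since $0\le G\le\mathrm{Id}$, we have $B_1^2+B_2^2\le\mathrm{Id}$. Hence $\|B_1a+B_2b\|^2\le\|a\|^2+\|b\|^2$ for all $a,b$. Apply this separately in $\operatorname{ran}(Q)$ and in $\operatorname{ran}(P)$. ∎

**Theorem 3.5 (Linear convergence for all stable operators).** Let $\theta^*(M)<\theta_1<\theta\le90^\circ$ and $\alpha=(\sin^2\theta-\sin^2\theta_1)/\lambda^2$. For every $A\in\mathcal A_\theta(M)$, every $x\in M$ and every initial value $x_0$, the MODL and INDIE iterates satisfy

$$\|x_k-x\|\le\lambda\bigl(1-\beta(1-q)\bigr)^{k/2}\|x_0-x\|+\frac{\lambda}{(1-q)\sqrt\alpha}\,\delta .$$

*Proof.* Take $\sigma^2=\sin^2\theta-\sin^2\theta_1$. Every secant satisfies

$$\sin^2\theta\,\|e\|^2\le\|Ae\|^2\le\sigma^2\|e\|^2+\|Pe\|^2.$$

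Thus $P\in\mathcal A_{\theta_1}(M)$, and Lemma 3.4 applies by (2.1). Moreover $\|PH^{1/2}\|^2\le\alpha/\sigma^2=\lambda^{-2}$, so that $\|H^{1/2}e_k\|_*\le\|e_k\|$. Consequently,

$$\|H^{1/2}f_k\|_*^2\le\Bigl(q\|d_k\|_*+\frac{\lambda\delta}{\sqrt\alpha}\Bigr)^2\le q\|d_k\|_*^2+\frac{\lambda^2\delta^2}{(1-q)\alpha}.$$

Insert this into (3.4), sum the geometric series, and use $\|d\|\le\|d\|_*\le\lambda\|d\|$. ∎

We next drop the stability assumption (1.2). The range of $A$ may be non-closed, and only the null space is restricted.

**Theorem 3.6 (Regularization and rates).** Let $\|A\|\le1$ and $\ker(A)\subseteq\mathcal C_{\theta_1}(M)$. Let $P$ be the orthogonal projection onto $\ker(A)^\perp$, and put $b(\alpha)=\sup_{e\in M-M}\|H^{1/2}Pe\|$. Then the following hold for MODL and INDIE.

(a) *Error estimate:* For all $\alpha>0$ and $x\in M$,

$$\|x_k-x\|\le\lambda\Bigl(1-\frac{\beta\gamma^2}3\Bigr)^{k/2}\|x_0-x\|+\frac{\sqrt6}{\gamma^2}\Bigl(b(\alpha)+\frac\delta{\sqrt\alpha}\Bigr).$$

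(b) *Convergence:* Let $M$ be compact and $x_0$ fixed. If $\alpha\to0$, $\delta^2/\alpha\to0$ and $\beta k\to\infty$ as $\delta\to0$, then $x_k\to x$, uniformly over $x\in M$ and $\|\xi\|\le\delta$.

(c) *Rates:* Let $P(M)$ lie in the image of a ball under $(A^*A)^\mu$, where $0<\mu\le1/2$. For fixed $x_0$ and $\alpha\sim\delta^{2/(2\mu+1)}$, the error is $O(\delta^{2\mu/(2\mu+1)})$ after $O(\log(1/\delta))$ MODL blocks or $O(\alpha^{-1}\log(1/\delta))$ INDIE blocks.

*Proof.* (a) Use Lemma 3.4 with $\sigma=0$. Then $QH^{1/2}f_k=Qe_k$. Because $e_k\in\overline{\operatorname{conv}}(M-M)$, we also have $\|PH^{1/2}f_k\|\le b(\alpha)+\delta/\sqrt\alpha$. Hence

$$\|d_{k+1}\|_*^2\le\bigl(1-\beta(1-q^2)\bigr)\|d_k\|_*^2+\beta\lambda^2\bigl(b(\alpha)+\delta/\sqrt\alpha\bigr)^2 .$$

The claim follows from $1-q^2\ge\gamma^2/3$.

(b) The contractions $H^{1/2}P$ tend to zero pointwise as $\alpha\to0$. They therefore tend to zero uniformly on the compact set $M-M$.

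(c) Since $(\alpha/(t+\alpha))^{1/2}t^\mu\le\alpha^\mu$ for $t\ge0$, we have $b(\alpha)=O(\alpha^\mu)$. The set $M$ is bounded by (2.1). Now apply (a). ∎

The rate in (c) is the one obtained in [13] for null-space networks, whose architecture contains the projection onto $\ker(A)$. Here the operator influences only the two scalars $\alpha$ and $k$.

## 4 Depth below the critical angle

In this section the data space equals the signal space, and $A=P=\mathrm{Id}-Q$ is an orthogonal projection. Since $g(A^*A)=g(1)P+g(0)Q$, each call of Definition 2.1 can be simulated by one evaluation of $Q$. We use Hoeffding's inequality and concentration of measure on the sphere in their standard forms [18].

### 4.1 Planted null spaces

A single random probe reveals a one-dimensional null space. To defeat randomized schemes, we hide the relevant direction in a large random null space.

Let $E$ be a Euclidean space of dimension $D=Rm$, with an integer $R\ge2$. Fix $0<\tau<1$ and put $\kappa=1-\tau$. Let $\mathbb P_0$ be the uniform distribution on the $m$-dimensional subspaces $K\subseteq E$, and let $Q$ be the projection onto $K$. For a unit vector $z\in E$, define

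$$\frac{d\mathbb P_z}{d\mathbb P_0}=\tau^{m/2}\bigl(1-\kappa\|Qz\|^2\bigr)^{-D/2}. \tag{4.1}$$

This is a matrix angular central Gaussian distribution [4]. We derive the properties that we need.

If $B$ has the distribution $\operatorname{Beta}(a,b)$, then $o=B/(1-B)$ has density proportional to $o^{a-1}(1+o)^{-a-b}$. Multiplying this density by $\tau^a(1-\kappa B)^{-a-b}$ gives the density of $o/\tau$. In particular,

$$\mathbb E(1-\kappa B)^{-a-b}=\tau^{-a}. \tag{4.2}$$

Under $\mathbb P_0$, the variable $\|Qz\|^2$ is $\operatorname{Beta}(m/2,(D-m)/2)$. Hence $\mathbb P_z$ is a probability measure. Under it, $\|Pz\|^2/\|Qz\|^2$ is distributed as $\tau\chi^2_{D-m}/\chi^2_m$ with independent chi-square variables. Thus

$$\mathbb P_z\bigl(\|Pz\|^2\le2R\tau\bigr)\to1\qquad\text{as }m\to\infty. \tag{4.3}$$

By rotation invariance, $K_1=K\cap z^\perp$ is a uniform $(m-1)$-dimensional subspace of $z^\perp$. Let $Q_1$ be its projection. The orthogonal complement of $K_1$ in $K$ is spanned by $z'=Qz/\|Qz\|$, and $\|z-z'\|\le2\|Pz\|$. Therefore

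$$\|Qe\|\le|\langle z,e\rangle|+2\|Pz\|+\|Q_1e\|\qquad\text{for all unit vectors }e. \tag{4.4}$$

Now consider a deterministic procedure that evaluates $Q$ at adaptively chosen vectors $v_1,\dots,v_k$, where $k\le m/2$. Let $T_k$ be the list of answers, and put $U_k=\operatorname{span}\{v_j,Qv_j:j\le k\}$. The space $U_k$ is invariant under $Q$, and $T_k$ determines $Q$ on it. We may therefore assume that each $v_j$ is a unit vector orthogonal to $U_{j-1}$. Almost surely, the vectors

$$a_j=\frac{Qv_j}{\|Qv_j\|},\qquad b_j=\frac{Pv_j}{\|Pv_j\|}\qquad(j\le k)$$

form an orthonormal basis of $U_k$.

Under $\mathbb P_0$ and given $T_k$, we have $K=\operatorname{span}\{a_1,\dots,a_k\}\oplus K'$, where $K'$ is a uniform $(m-k)$-dimensional subspace of $U_k^\perp$. This follows by induction: conditioning on $Qv_j$ preserves invariance under the orthogonal maps that fix $U_j$ pointwise. Put

$$s_k(z)=\sum_{j\le k}\langle z,a_j\rangle^2,\qquad r_k(z)=\sum_{j\le k}\langle z,b_j\rangle^2 .$$

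**Lemma 4.1 (Likelihood of the answers).** The law of $T_k$ under $\mathbb P_z$ has density $\ell_k(z)=F_k(s_k(z),r_k(z))$ with respect to its law under $\mathbb P_0$. Here

$$F_k(s,r)=\tau^{m/2}\,\mathbb E\bigl(1-\kappa s-\kappa(1-s-r)B\bigr)^{-D/2}\le\tau^{-(k+Ds)/2},$$

where $B$ is $\operatorname{Beta}((m-k)/2,(D-m-k)/2)$.

*Proof.* Under $\mathbb P_0$ and given $T_k$, we have $\|Qz\|^2=s+(1-s-r)B$ in distribution. Taking the conditional expectation of (4.1) gives the formula. For the bound, note that

$$1-\kappa s-\kappa(1-s-r)B\ge(1-\kappa s)(1-\kappa B),\qquad 1-\kappa s\ge\tau^s,\qquad 1-\kappa B\ge\tau .$$

By (4.2), $\mathbb E(1-\kappa B)^{-D/2}\le\tau^{-k}\,\mathbb E(1-\kappa B)^{-(D-2k)/2}=\tau^{-(m+k)/2}$. ∎

We now show that the information about $z$ grows at most geometrically. A recursion of this type was used in [15] for eigenvectors of deformed Wigner matrices.

**Lemma 4.2 (Growth of the overlap).** Let $c_0>0$, and let $z$ be a random unit vector with $\mathbb E\exp(c_0D\langle z,v\rangle^2)\le4$ for every fixed unit vector $v$. Given $z$, draw $K$ from $\mathbb P_z$. There is $C=C(R,\tau,c_0)>1$ such that, for $k\le m/2$, every unit vector $v$ determined by $T_k$ satisfies

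$$\mathbb E\langle z,v\rangle^2\le C^{k+1}/D .$$

*Proof.* Put $I_k=1+k+D\,\mathbb Es_k(z)$. Dividing the joint law of $(z,T_k)$ by $\ell_k(z)$ makes the two variables independent. Jensen's inequality therefore gives

$$\mathbb E\bigl[c_0D\langle z,v\rangle^2-\log\ell_k(z)\bigr]\le\log4 .$$

By Lemma 4.1, there is $C_1=C_1(\tau,c_0)$ with

$$D\,\mathbb E\langle z,v\rangle^2\le C_1I_k. \tag{4.5}$$

Let $k+1\le m/2$ and $v=v_{k+1}$. We claim that

$$\mathbb E\bigl[\langle z,a_{k+1}\rangle^2\mid z,T_k\bigr]\le8R\langle z,v\rangle^2+32R/D. \tag{4.6}$$

Let $u$ be the component of $z$ in $U_k^\perp$. Both $v$ and $a_{k+1}$ lie in $U_k^\perp$. If $\langle u,v\rangle^2\ge\|u\|^2/2$, then $\langle z,a_{k+1}\rangle^2\le\|u\|^2\le2\langle z,v\rangle^2$, and (4.6) holds.

Suppose instead that $\langle u,v\rangle^2<\|u\|^2/2$. By (4.1), the conditional law of $K'$ is invariant under the orthogonal maps of $U_k^\perp$ that fix $u$. Write $Qu=tu+u'$ with $0\le t\le1$ and $u'\perp u$. Given $t$, the vector $u'$ is spherically distributed in a space of dimension $D-2k-1\ge D/2$, and $\|u'\|\le1$. Hence

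$$\mathbb E\bigl[\langle z,Qv\rangle^2\mid z,T_k\bigr]=\mathbb E\bigl[\langle Qu,v\rangle^2\mid z,T_k\bigr]\le\langle z,v\rangle^2+2/D .$$

Moreover, $K'\cap u^\perp$ is a uniform subspace of $U_k^\perp\cap u^\perp$ of dimension $m-k-1\ge m/2$. The component of $v$ orthogonal to $u$ has squared norm at least $1/2$. Thus $\|Qv\|^2\ge B'/2$, where $B'$ is a beta variable with mean $\mu=(m-k-1)/(D-2k-1)\ge1/(2R)$ and variance at most $2\mu/(D-2k-1)$. By Chebyshev's inequality, $\|Qv\|^2\ge1/(8R)$ outside an event of probability at most $16/m=16R/D$. On that event we use $\langle z,a_{k+1}\rangle^2\le1$. This proves (4.6).

Combining (4.5) and (4.6) gives $I_{k+1}\le(2+32R+8RC_1)I_k$. Since $I_0=1$, the lemma follows from (4.5). ∎

### 4.2 Lower bounds for every class

**Theorem 4.3 (The critical angle is sharp).** Let $0<\theta<\theta^*(M)$. There are $\varrho,\Gamma>0$ such that for every $\varepsilon>0$ there is $c>0$ for which the following holds for all large $n$. Call $(A,\mathbf x,y)$ an *instance* if $A\in\mathcal A_\theta(M_n)$ is an orthogonal projection in $X_n$ and

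$$\mathbf x\in M_n,\qquad\|\mathbf x\|\le\Gamma\sqrt n,\qquad\|y-A\mathbf x\|\le\varepsilon\sqrt n .$$

(a) There is a random instance on which every scheme of depth at most $c\log n$ has error at least $\varrho\sqrt n/2$, with probability at least $0.9$.

(b) Every deterministic scheme of depth at most $cn$ has error at least $\varrho\sqrt n/2$ on some instance.

For comparison, let $\theta>\theta^*(M)$. Then Theorem 3.5 and Proposition 2.3(b) give the error $O(\varepsilon\sqrt n)$ on all such instances, at a depth $O(\log(1/\varepsilon))$ that does not depend on $n$.

*Proof.* Fix $\theta<\theta'<\theta^*(M)$, and choose $(x,w)$ for which the infimum in (2.2) exceeds $\sin^2\theta'$. Let $\Omega$ be the finite set of values of $(x,w)$, with probabilities $p_\omega>0$. Put $\varrho^2=\mathbb E\|h\|^2$ and $\Gamma=\max\|x\|$. A sample $(x_j,w_j)_{j\le n}\in\Omega^n$ defines

$$\mathbf x=(x_1,\dots,x_n,0),\qquad \mathbf c=\bigl(\mathbb E[x\mid w=w_1],\dots,\mathbb E[x\mid w=w_n],0\bigr),\qquad\mathbf h=\mathbf x-\mathbf c .$$

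Call the sample *typical* if each $\omega$ occurs between $(1-\eta)np_\omega$ and $(1+\eta)np_\omega$ times. For each $t$, the squared distance of $\mathbf h$ from $t(M_n-M_n)$ is a sum of nonnegative terms over the pieces. Hence, for a sufficiently small fixed $\eta>0$, all typical samples satisfy

$$\mathbf h\in\mathcal C_{\theta'}(M_n),\qquad n\varrho^2/2\le\|\mathbf h\|^2\le2n\varrho^2. \tag{4.7}$$

(a) *Construction.* Let $V$ be the span of the values of $h$, let $d=\dim V$, and put $\Delta=\cos\theta-\cos\theta'$. Choose first an integer $R$ and then $\tau$ such that

$$6\sqrt{d/R}\le\Delta/2,\qquad2\sqrt{2R\tau}\le\Delta/2,\qquad2\varrho\sqrt{R\tau}\le\varepsilon .$$

Let $m=n$ and $E=V^n\times\mathbb R^{(R-d)n}\subseteq X_n$. Draw the sample as $n$ independent copies of $(x,w)$. If $\|\mathbf h\|^2\ge n\varrho^2/2$, put $z=\mathbf h/\|\mathbf h\|$. Otherwise draw $z$ uniformly from the unit sphere of $E$. Finally, draw $K\subseteq E$ from $\mathbb P_z$, and set $A=\mathrm{Id}-Q$ and $y=A\mathbf c$.

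*The triple is an instance with probability $1-o(1)$.* With this probability, the sample is typical and the event in (4.3) holds. Then $\|y-A\mathbf x\|=\|P\mathbf h\|\le\varepsilon\sqrt n$.

To check stability, we use the following bounds [5]. A standard Gaussian $p\times p'$ matrix has norm at most $\sqrt p+\sqrt{p'}+t$. If $p\ge p'$, its least singular value is at least $\sqrt p-\sqrt{p'}-t$. Each bound fails with probability at most $e^{-t^2/2}$.

Represent $K_1$ as the range of a standard Gaussian map $W\colon\mathbb R^{n-1}\to E\cap z^\perp$. Let $\Pi$ be the projection onto $V^n\times\{0\}$, a space that contains $z$. Taking $t=\sqrt n$, we find with probability $1-o(1)$ that

$$\|Q_1\Pi\|\le\frac{\|\Pi W\|}{\sigma_{\min}(W)}\le\frac{3\sqrt{dn}}{\sqrt{Rn}/2}\le\frac\Delta2 .$$

Every secant of $M_n$ satisfies $Q_1e=Q_1\Pi e$. By (4.4) and (4.7), $\|Qe\|\le(\cos\theta'+\Delta)\|e\|=\cos\theta\,\|e\|$. Thus $A\in\mathcal A_\theta(M_n)$.

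*Shallow schemes fail.* Condition on the seed and on $w_1,\dots,w_n$. Then $\mathbf c$ is fixed, and $y$ costs one evaluation of $Q$. The pieces of $\mathbf h$ are independent, centered and uniformly bounded. By Hoeffding's inequality, $\langle\mathbf h,v\rangle$ is sub-Gaussian for each unit vector $v$, with a constant independent of $n$, $v$ and the $w_j$. The same is true of $\sqrt D\langle\zeta,v\rangle$ for $\zeta$ uniform on the sphere. Treating the two cases in the definition of $z$ separately, we obtain the hypothesis of Lemma 4.2 with $c_0$ independent of $n$ and of the conditioning.

Let $\hat x$ be the output of a scheme of depth $L$. Let $v\in E$ be a unit vector whose span contains the $E$-component of $\hat x-\mathbf c$. Lemma 4.2 gives $\mathbb E\langle z,v\rangle^2\le C^{L+2}/D$. This is $O(n^{-1/2})$ if $L\le\log n/(2\log C)$. Hence, with probability $1-o(1)$ uniformly over all such schemes,

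$$\|\hat x-\mathbf x\|^2\ge\operatorname{dist}(\mathbf h,\mathbb Rv)^2=\|\mathbf h\|^2\bigl(1-\langle z,v\rangle^2\bigr)\ge n\varrho^2/4 .$$

Conditioning on the event that the triple is an instance completes the proof of (a).

(b) We combine a resisting oracle [11] with Shapley–Folkman rounding. Fix $w_1,\dots,w_n$ so that the number of occurrences of each value differs from its expectation by at most one. This fixes $\mathbf c$. Run the scheme with $A=\mathrm{Id}$ and $y=\mathbf c$. Let $v_1,\dots,v_L$ be the vectors in its calls, and let $\hat x$ be its output.

For each $j$, let $\pi_j$ be a probability vector on $\{\omega\in\Omega:w(\omega)=w_j\}$. Let $\mathbf g(\pi)\in X_n$ be the zero-padded vector with pieces $\sum_\omega\pi_{j,\omega}h(\omega)$. The conditional distributions $\pi^0_j$ given $w=w_j$ satisfy $\mathbf g(\pi^0)=0$. Impose the $k=L+2+|\Omega|$ linear constraints

$$\mathbf g(\pi)\perp\mathbf c,\hat x,v_1,\dots,v_L,\qquad\sum_j\pi_{j,\omega}=\sum_j\pi^0_{j,\omega}\quad(\omega\in\Omega).$$

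They define a nonempty polytope. At an extreme point $\pi$, at most $k$ of the $\pi_j$ are not point masses. Otherwise there would be more than $k$ independent two-sided perturbations, and a nonzero combination of them would preserve all constraints.

Put $\mathbf g=\mathbf g(\pi)$, and replace each exceptional $\pi_j$ by a point in its support. This gives a sample in which each $\omega$ occurs $np_\omega+O(k)$ times, and $\|\mathbf h-\mathbf g\|=O(\sqrt k)$. For $L\le cn$ with $c$ small and $n$ large, the sample is typical and $0\ne\mathbf g\in\mathcal C_\theta(M_n)$.

Let $A$ be the projection onto $\mathbf g^\perp$. Then $A\in\mathcal A_\theta(M_n)$ and $\|y-A\mathbf x\|\le\|\mathbf h-\mathbf g\|\le\varepsilon\sqrt n$. All calls receive the same answers as for the identity, so the output is again $\hat x$. Since $\hat x-\mathbf c\perp\mathbf g$,

$$\|\hat x-\mathbf x\|\ge\|\mathbf g\|-\|\mathbf h-\mathbf g\|\ge\varrho\sqrt n/2 .\qquad∎$$

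### 4.3 The worst classes

For every class, angles above $45^\circ$ are covered by Theorem 3.5. Just below $45^\circ$, a scheme may need a constant fraction of the $D$ calls that reveal the entire operator. The proof uses the soft covering idea of Wyner [19].

**Theorem 4.4 (Linear depth below $45^\circ$).** For all $0<\theta<45^\circ$ and $\varepsilon>0$ there is $c>0$ with the following property. For arbitrarily large $D$ there are a finite set $M\subseteq\mathbb R^D$ of unit vectors and a random pair $(A,x)\in\mathcal A_\theta(M)\times M$ with $\|Ax\|\le\varepsilon$, such that every scheme of depth at most $cD$, given the data $y=0$, has error at least $1/2$ with probability at least $0.9$.

*Proof.* Choose $0<\eta\le\min\{\varepsilon,1/2\}$ with

$$\frac{1+\eta}{\sqrt{2-2\eta}}+3\eta\le\cos\theta .$$

Fix an integer $R\ge4/\eta^2$, put $\tau=\eta^2/(2R)$, and let $D=Rm$ be large. For a unit vector $e$, the mean of $\|Q_1e\|$ is at most $R^{-1/2}\le\eta/2$. By concentration on the sphere, there is $\rho=\rho(\eta)>0$ such that

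$$\mathbb P_z\bigl(\|Q_1e\|>\eta\bigr)\le2\exp(-3\rho D),\qquad\mathbb P\bigl(|\langle\zeta,e\rangle|>\eta\bigr)\le2\exp(-3\rho D), \tag{4.8}$$

where $\zeta$ is a uniform unit vector. Let $M$ consist of $J=\lceil\exp(\rho D)\rceil$ independent uniform unit vectors $z_1,\dots,z_J$. Put $L=\lfloor cD\rfloor$, where $c\le1/(2R)$ is chosen below.

*A covering property.* Each orthonormal frame $(a_j,b_j)_{j\le L}$ defines the function $\ell_L(z)$ of Lemma 4.1. Let $\tilde\ell=\min\{\ell_L,J^{1/4}\}$. By rotation invariance, the spherical mean $\bar\ell$ of $\tilde\ell$ is the same for all frames.

To estimate it, draw $z$ uniformly, draw $K$ from $\mathbb P_z$, and run any deterministic procedure with $L$ evaluations. Given $K$, the law of $z$ is invariant under rotations within $K$. Hence $\mathbb Es_L(z)\le L/m$. Lemma 4.1 and Markov's inequality give

$$1-\bar\ell\le\mathbb P\bigl(\ell_L(z)>J^{1/4}\bigr)\le\frac{2(1+R)L\log(1/\tau)}{\rho D}\le0.01,$$

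provided $c$ is small enough.

For a fixed frame, Hoeffding's inequality shows that $J^{-1}\sum_i\tilde\ell(z_i)\ge0.98$, except with probability $\exp(-2\cdot10^{-4}\sqrt J)$. The partial derivatives of $F_L$ are bounded by $D\tau^{-D/2-1}$. Thus $\tilde\ell(z)$ depends on the frame with Lipschitz constant $\exp(O(D))$, and a net of $\exp(O(D^3))$ frames approximates all these functions uniformly within $0.01$. Since $J$ is exponential in $D$, a union bound applies. Using also (4.8), we can fix $M$ such that

$$|\langle z_i,z_j\rangle|\le\eta\ \ (i\ne j),\qquad\frac1J\sum_i\tilde\ell(z_i)\ge0.97\ \text{ for every frame}. \tag{4.9}$$

*The random pair.* Draw $x$ uniformly from $M$, draw $K$ from $\mathbb P_x$, and set $A=\mathrm{Id}-Q$. There are at most $J^2$ normalized secants $e$. By (4.3) and (4.8), with probability $1-o(1)$ we have $\|Ax\|\le\eta$ and $\|Q_1e\|\le\eta$ for all of them. By (4.9), $|\langle x,e\rangle|\le(1+\eta)/\sqrt{2-2\eta}$. Now (4.4) shows that $A\in\mathcal A_\theta(M)$.

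*Shallow schemes fail.* Fix the seed, and add calls if necessary so that there are exactly $L$. Distinct elements of $M$ are at distance at least $1$. The output $\hat x$ is therefore at distance less than $1/2$ from at most one of them. By Lemma 4.1 and (4.9),

$$\mathbb P\bigl(\|\hat x-x\|\ge\tfrac12\bigr)=\mathbb E_0\,\frac1J\sum_i\ell_L(z_i)\,\mathbf 1\bigl\{\|\hat x-z_i\|\ge\tfrac12\bigr\}\ge0.97-J^{-3/4}.$$

Average over the seed, and condition on the event that $A\in\mathcal A_\theta(M)$ and $\|Ax\|\le\varepsilon$. ∎

The restricted isometry bounds of these operators have ratio at most $1/\sin^2\theta$, which can be arbitrarily close to $2$. For general classes, the constant $2$ known for projected gradient descent [14] can therefore not be improved by any model-independent scheme of depth $o(D)$.

## 5 Conclusion and outlook

For stability assumptions of the form (1.2), the critical angle decides whether a network of dimension-free depth has to know the forward operator. Above it, one shared Lipschitz block suffices for both MODL and INDIE. Below it, model-dependent networks still achieve the error $\delta/\sin\theta$, while all model-independent schemes of bounded depth fail on the classes $M_n$. In particular, exact inversion, memory and layer-dependent blocks do not move the threshold, although they may improve the speed of convergence.

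Several questions remain open. We have not treated the case $\theta=\theta^*(M)$, and we have not determined the optimal depth of randomized schemes for a given class below its critical angle. Theorem 3.3 is an existence result and gives no bound on network size or on the amount of training data. Finally, our lower bounds concern the whole family $\mathcal A_\theta$. Structured subfamilies, such as Fourier sampling masks or random matrices, can be easier and may have thresholds of their own.
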